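\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Metric entropy of Pauli classes with prescribed Fourier ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The phase orbit of a signal $f$ on $\Z_N$ consists of the signals $g$ with $|\widehat g|=|\widehat f|$. Its Pauli class consists of those that also satisfy $|g|=|f|$. We determine how large these sets can be when $f$ has norm one and Fourier ratio between $r$ and $2r$.

Let $r\ge1$ and $r/\sqrt N\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant. We prove that the largest metric entropy at scale $\epsilon$ has order $r^2/\epsilon^2$, both for phase orbits and for Pauli classes. Thus a phase-orbit packing of optimal exponential order can be chosen so that all its members have exactly the same modulus at every point. The constants do not depend on the size or the factorization of $N$. On the circle, the same estimate holds for all $r\ge1$ and $0<\epsilon\le\epsilon_0$.

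Consequently, in the stated range on $\Z_N$, worst-case recovery to accuracy $\epsilon$ requires order $r^2/\epsilon^2$ further bits even when the power spectrum and all the energy samples are known exactly.
\end{abstract}

\section{Introduction}

For a nonzero signal $f:\Z_N\to{\mathbb C}$, write
$$
\widehat f(n)=N^{-1/2}\sum_{x\in\Z_N}e^{-2\pi ixn/N}f(x),
\qquad
FR(f)=\frac{\|\widehat f\|_{\ell^1}}{\|\widehat f\|_{\ell^2}}.
$$
The square of the Fourier ratio $FR(f)$ replaces the number of active frequencies in many results on approximation and recovery \cite{Aldaleh,BIN}. We show that it also measures the largest possible ambiguity in the problem of finding $f$ from $|f|$ and $|\widehat f|$.

Our starting point is the work of Iosevich, Hovhannisyan, Keyshams and Vagharshakyan \cite{IHKV} on the layer
$$
C_2(r)=\{f:\|f\|_{\ell^2}=1,\ r\le\|\widehat f\|_{\ell^1}\le2r\}.
$$
They prove that its metric entropy at a small fixed scale has order $r^2\log(eN/r^2)$. They prove a uniform law of large numbers over $C_2(r)$ for the energy samples $|f(x_j)|^2$, with a sample count since improved by Burstein, Iosevich and Krause \cite{BIK}. They also observe that sign changes on a flat block of $k$ Fourier coefficients give $\exp(ck)$ separated signals in the phase orbit
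$$
{\mathcal O}(f)=\{g:|\widehat g|=|\widehat f|\}.
$$
Such packings are used in \cite{BIS} to obtain sampling lower bounds.

Two questions arise when these results are put together. How large can a phase-orbit packing be, and how much of it can the energy samples resolve? The members of ${\mathcal O}(f)$ that no energy sample distinguishes from $f$ form the \emph{Pauli class}
$$
{\mathcal P}(f)=\{g:|\widehat g|=|\widehat f|,\ |g|=|f|\}.
$$
Passing from ${\mathcal O}(f)$ to ${\mathcal P}(f)$ imposes $N$ more equations, and $N$ may be arbitrarily large compared with the effective dimension $r^2$. Our main result is that these equations do not change the order of the maximal entropy. For $r\ge1$ and $r/\sqrt N\le\epsilon\le\epsilon_0$,
\begin{equation}\label{eq:main}
\sup_{f\in C_2(r)}\log N_\epsilon({\mathcal P}(f))
\asymp
\sup_{f\in C_2(r)}\log N_\epsilon({\mathcal O}(f))
\asymp\frac{r^2}{\epsilon^2}.
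\end{equation}
Here $N_\epsilon$ is the $\ell^2$ covering number modulo a global phase. The number $\epsilon_0>0$ and the implied constants are absolute.

The upper bound is elementary. It shows that no hypothesis on $f$ can make a phase orbit account for the factor $\log(eN/r^2)$ in the entropy of the layer. The substance of \eqref{eq:main} is the lower bound for ${\mathcal P}(f)$.

Non-uniqueness in Pauli's problem is classical. The closest constructions known to us are of two kinds. Ismagilov \cite{Ismagilov} and Jaming \cite{Jaming} change signs in Riesz products; see also \cite{JKP}. A product of $n$ factors of small amplitude $a$ has Fourier ratio $\exp(\Theta(na))$, and its partners are at distance about $a\sqrt n$ when this is less than one. This leads to entropy of order $\epsilon^{-2}\log^2(2r)$, and on $\Z_N$ lacunarity allows only $O(\log N)$ factors. Janssen \cite{Janssen} and Bj\"orck and Saffari \cite{BS} use pieces whose supports are disjoint in both time and frequency. Varying the phases of the pieces gives tori of dimension about $r$, and on $\Z_N$ this requires $N$ to be composite. For prime $N$, a theorem of Haagerup \cite{Haagerup} implies that each Pauli class has at most $4^N$ elements modulo phase. Benoist \cite{Benoist} finds new elements by Floer homology when both moduli are constant, so that $FR(f)=\sqrt N$.

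Here is the idea of our construction. If $f=u+iv$ with $u,v$ real and even, then $|f|^2=u^2+v^2$ and $|\widehat f|^2=\widehat u^2+\widehat v^2$. When $v$ is small compared with $u$, changing signs in $\widehat v$ preserves $|\widehat f|$ and changes $|f|$ only to second order. This is a form of the twin-image ambiguity of holography. The difficulty is to make $\exp(ck)$ such approximate partners exact, while controlling their Fourier ratio and keeping a proportion of them that does not depend on $N$. We use a Newton iteration with smoothing, in the manner of Nash and Moser \cite{Moser}. At each step the whole family is steered toward one random Gaussian target. The randomness gives uniform bounds on the corrections for sufficiently many members, and the entropy lost at successive steps is summable.

The paper is organized as follows. Lemma \ref{lem:approx} supplies the approximate partners, and Lemma \ref{lem:exact} makes them exact. The resulting packing is Theorem \ref{thm:packing}. Theorem \ref{thm:entropy} proves \eqref{eq:main}; for prime $N$ and $r\le\epsilon_0\sqrt N$, it also determines the maximal entropy of a Pauli class at all smaller scales. Theorem \ref{thm:circle} treats the circle, and Theorem \ref{thm:bits} gives the consequence for sampling.

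\section{Definitions}

The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. In particular, they do not depend on the small parameter $\eta$ used below. Set
$$
\dist(f,g)=\min_{|\zeta|=1}\|f-\zeta g\|_{\ell^2}.
$$
Let $N_\epsilon({\mathcal F})$ be the least number of closed $\dist$-balls of radius $\epsilon$, centered in ${\mathcal F}$, that cover ${\mathcal F}$.

Our signals will be samples of functions on an interval. Let $X$ be the algebra of real functions $g\in C^\infty([0,2\pi])$ with $g(2\pi-t)=g(t)$. The periodic extension of such a function is even and Lipschitz, and may have a corner at $0$. Derivatives are taken within $[0,2\pi]$. The norm $\|g\|_2$ and the Fourier coefficients $c_n(g)$ refer to the measure $dt/2\pi$. For an integer $K\ge1$, define
\begin{gather*}
\|g\|_{H_K}=\sum_{i=0}^3K^{-i}\|g^{(i)}\|_2,\qquad
\|g\|_{W_K}=\|g\|_\infty+[g]_K,\\
[g]_K=K^{-1}\|g'\|_\infty+K^{-2}\|g''\|_2+K^{-3}\|g'''\|_2.
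\end{gather*}
The definitions and the Leibniz rule give
\begin{equation}\label{eq:algebra}
\|g\|_{H_K}\le\|g\|_{W_K},\qquad
\|gh\|_{W_K}\lesssim\|g\|_{W_K}\|h\|_{W_K},\qquad
[g]_{K'}\le\frac K{K'}[g]_K\quad(K'\ge K).
\end{equation}

Put $M=\lfloor N/2\rfloor$. Let $Y$ be the space of real vectors $y=(y_0,\dots,y_M,y_\infty)$, with coordinatewise multiplication, and let $Y_0=\{y\in Y:y_0=0\}$. Define $F:X\to Y$ by
$$
(Fg)_n=\frac1N\sum_{x=0}^{N-1}g(2\pi x/N)e^{-2\pi inx/N}\quad(0\le n\le M),
\qquad (Fg)_\infty=-\frac{g'(0)}\pi.
$$
The extra coordinate records the size of the corner. For $1\le n\le M$, let $\omega_n=\sum_{j\in\Z}(n+jN)^{-2}$, so that $n^{-2}\le\omega_n\lesssim n^{-2}$. At scale $K$ we use the following coordinates on $Y$:
$$
\lambda_n(y)=
\begin{cases}
y_n,&0\le n\le\min(K,M),\\
(n/K)^3(y_n-\omega_ny_\infty),&K<n\le M,\\
K^{-3/2}y_\infty,&n=\infty.
\end{cases}
$$
Finally, set
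$$
\|y\|_K=\Big(\sum_n\lambda_n(y)^2\Big)^{1/2},\qquad
\|y\|_{*,K}=\max_n|y_n|+\Big(K^{-3}\sum_{K<n\le M}n^2(y_n-y_\infty)^2\Big)^{1/2}.
$$
Unrestricted sums and maxima over these indices include $n=\infty$. The norm $\|y\|_{*,K}$ is nonincreasing in $K$. We also write $\|\cdot\|_K$ for the Euclidean product norm on $Y\times Y_0$.

\section{Auxiliary results}

The upper bound comes from a standard quantization argument.

\begin{lemma}\label{lem:upper}
If $\|\widehat f\|_{\ell^1}\le2r$, $\epsilon>0$ and ${\mathcal F}\subset{\mathcal O}(f)$, then $\log N_\epsilon({\mathcal F})\le32\pi r^2/\epsilon^2$.
\end{lemma}

\begin{proof}
Let $t=\epsilon^2/(8r)$. Whenever $|\widehat f(n)|>t$, divide the circle of radius $|\widehat f(n)|$ into $\lceil2\pi|\widehat f(n)|/t\rceil$ equal arcs. Partition ${\mathcal F}$ according to the arcs that contain these coefficients. The logarithm of the number of cells is at most
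$$
\sum_n\frac{2\pi|\widehat f(n)|}t\le\frac{32\pi r^2}{\epsilon^2}.
$$
Each frequency $n$ contributes at most $4t|\widehat f(n)|$ to the squared $\ell^2$ diameter of a cell. Hence each cell has diameter at most $\sqrt{8tr}=\epsilon$.
\end{proof}

The next four lemmas collect the analytic facts needed for the iteration. In all of them, $K$ is an integer with $1\le K\le N$.

\begin{lemma}\label{lem:sample}
For $g\in X$ we have $\|Fg\|_K\lesssim\|g\|_{H_K}$. There is a linear map $E_K:Y\to X$ such that $FE_Ky=y$ and $\|E_Ky\|_{H_K}\lesssim\|y\|_K$.
\end{lemma}

\begin{proof}
Put $y=Fg$. For $h\in C^1([0,2\pi])$, averaging over $[0,1/K]$ gives
\begin{equation}\label{eq:trace}
|h(0)|\lesssim K^{1/2}\|h\|_2+K^{-1/2}\|h'\|_2.
\end{equation}
Taking $h=g'$, we get $K^{-3/2}|y_\infty|\lesssim\|g\|_{H_K}$. The functions $g$ and $g''$ take equal values at the two endpoints, while $g'(2\pi)=-g'(0)$. Three integrations by parts therefore give
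\begin{equation}\label{eq:parts}
|c_n(g)-y_\infty n^{-2}|=|n|^{-3}|c_n(g''')|\qquad(n\ne0).
\end{equation}
Let $\rho_n^2=\sum_j|c_{n+jN}(g''')|^2$, so that $\sum_{n=0}^M\rho_n^2\le\|g'''\|_2^2$. Since $y_n=\sum_jc_{n+jN}(g)$, Cauchy--Schwarz yields
\begin{align*}
|y_n-\omega_ny_\infty|&\lesssim n^{-3}\rho_n&&(1\le n\le M),\\
|y_n-c_n(g)|&\lesssim N^{-2}|y_\infty|+N^{-3}\rho_n&&(0\le n\le M).
\end{align*}
Use the first estimate for $n>K$ and the second for $n\le K$. Summing squares and using $K\le N$ proves the bound for $F$.

For the right inverse, let
$$
\kappa(t)=\frac{\pi\cosh K(t-\pi)}{K\sinh K\pi}.
$$
Then $\kappa\in X$, $(F\kappa)_\infty=1$ and $\|\kappa\|_{H_K}\lesssim K^{-3/2}$. Given $y\in Y$, the vector $z=y-y_\infty F\kappa$ has $z_\infty=0$ and $\|z\|_K\lesssim\|y\|_K$. Define
$$
E_Ky=y_\infty\kappa+\sum_{n=0}^M\nu_nz_n\cos nt,
$$
where $\nu_n=1$ if $n\in\{0,N/2\}$ and $\nu_n=2$ otherwise. Then $FE_Ky=y$, and the norm bound follows from Parseval's identity.
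\end{proof}

\begin{lemma}\label{lem:smooth}
For each $m\in X$ there is $\widetilde m\in X$, equal to $m$ if $K=N$, such that
$$
\|m-\widetilde m\|_{W_K}\lesssim[m]_K,
\qquad
\|F(\widetilde mg)\|_K\lesssim\|m\|_{W_K}\|g\|_{H_K}\quad(g\in X).
$$
\end{lemma}

\begin{proof}
If $K<N$, convolve the periodic extension of $m$ with $K\phi(Kt)$, where $\phi$ is a fixed even smooth bump of integral one. The result satisfies
$$
\|m-\widetilde m\|_\infty\lesssim K^{-1}\|m'\|_\infty,
\qquad
\|\widetilde m^{(i)}\|_\infty\lesssim K^{i-1}\|m'\|_\infty\quad(1\le i\le3).
$$
Both claims follow, the second by the Leibniz rule and Lemma \ref{lem:sample}.

If $K=N$, Parseval's identity on $\Z_N$ gives
$$
\|Fg\|_N^2\asymp N^{-1}\sum_{x=0}^{N-1}g(2\pi x/N)^2+N^{-3}g'(0)^2.
$$
Hence $\|F(mg)\|_N\lesssim\|m\|_\infty\|Fg\|_N+N^{-3/2}|m'(0)g(0)|$. Now apply Lemma \ref{lem:sample} and \eqref{eq:trace}.
\end{proof}

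For positive weights $w_1,\dots,w_M,w_\infty$, we define $y/w\in Y_0$ coordinatewise, with the convention $(y/w)_0=0$.

\begin{lemma}\label{lem:mult}
Let $D,y\in Y$.
\begin{enumerate}
\item[(a)] $\|Dy\|_K\lesssim\|D\|_{*,K}\|y\|_K$.
\item[(b)] Suppose that $w_n\ge w_\infty K^{-2}$ for $1\le n\le\min(K,M)$, and $w_n=\omega_nw_\infty$ for $K<n\le M$. Then
$$
\|y/w\|_{*,K}\lesssim\frac{K^{3/2}}{w_\infty}\Big(\|y\|_K+\sqrt K\max_n|\lambda_n(y)|\Big).
$$
\item[(c)] If $K\le K'\le2K$, then $\|y\|_{K'}\lesssim\|y\|_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $K<n\le M$,
$$
\lambda_n(Dy)=D_n\lambda_n(y)+K^{-3/2}n^3\omega_n(D_n-D_\infty)\lambda_\infty(y).
$$
For the other indices, $\lambda_n(Dy)=D_n\lambda_n(y)$. This proves (a).

In (b), for $K<n\le M$ we have
$$
\Big|\frac{y_n}{w_n}-\frac{y_\infty}{w_\infty}\Big|
=\frac{K^3|\lambda_n(y)|}{n^3\omega_nw_\infty}
\le\frac{K^3|\lambda_n(y)|}{nw_\infty}.
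$$
For the other indices, $|(y/w)_n|\le K^2|\lambda_n(y)|/w_\infty$. These two estimates bound both terms of $\|y/w\|_{*,K}$.

In (c), only the coordinates with $K<n\le K'$ can increase in absolute value. For these, use $|y_n|\le|\lambda_n(y)|+\omega_n|y_\infty|$ and $\sum_{K<n\le M}\omega_n^2\lesssim K^{-3}$.
\end{proof}

\begin{lemma}\label{lem:sup}
There is a linear map $S_K:X\to\ell^2$ such that
$$
\|S_Kg\|_{\ell^2}\lesssim\|g\|_{H_K},
\qquad
\|g\|_{W_K}\lesssim\|g\|_{H_K}+\sqrt K\,\|S_Kg\|_{\ell^\infty}.
$$
\end{lemma}

\begin{proof}
For $\nu\ge0$, let ${\mathcal I}_\nu$ be the partition of $[0,2\pi]$ into $2^\nu K$ equal intervals. Given $h\in C^1([0,2\pi])$, list the numbers
$$
K^{-1/2}h(a)\quad([a,b]\in{\mathcal I}_0),
\qquad
K^{-1/2}2^{\nu/4}\big(h(b)-h(a)\big)\quad([a,b]\in{\mathcal I}_\nu,\ \nu\ge1).
$$
By Cauchy--Schwarz on each interval, the squares in the first list sum to $O(\|h\|_2^2+K^{-2}\|h'\|_2^2)$. Those of generation $\nu$ in the second list sum to $O(2^{-\nu/2}K^{-2}\|h'\|_2^2)$. Every value of $h$ is a left endpoint value plus at most one increment from each generation. Thus $\|h\|_\infty$ is $O(\sqrt K)$ times the largest absolute value listed. Let $S_Kg$ consist of the lists for $h=g$ and $h=g'/K$.
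\end{proof}

The following lemma is the probabilistic step of the iteration. It uses \v Sid\'ak's inequality \cite{Sidak}: centered jointly Gaussian variables $G_j$ satisfy
$$
{\mathbb P}(|G_j|\le t\text{ for all }j)\ge\prod_j{\mathbb P}(|G_j|\le t).
$$
The use of this inequality to find vectors with small uniform norm goes back to Gluskin \cite{Gluskin}.

\begin{lemma}[A common target]\label{lem:target}
Let $V$ be a Euclidean space of dimension at most $d$, let $0<h\le d$, and let $\delta>0$. For each $\sigma$ in a finite set $\Sigma$, let $e_\sigma\in V$ have norm at most $\delta$, and let $T_\sigma:V\to\ell^2$ be linear with norm at most $1$. Then there are $z\in V$ and $\Sigma'\subset\Sigma$ such that $|\Sigma'|\ge e^{-h}|\Sigma|$ and
$$
\|z-e_\sigma\|+\sqrt d\,\|T_\sigma(z-e_\sigma)\|_{\ell^\infty}
\lesssim\delta\sqrt{\frac dh\log\frac{8d}h}
\qquad(\sigma\in\Sigma').
$$
\end{lemma}

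\begin{proof}
Put $\rho=\delta/\sqrt h$ and $t=\sqrt{2\log(8d/h)}$. Let $z$ be a centered Gaussian vector in $V$ with covariance $\rho^2I$.

Fix $\sigma$. List the coordinates of $T_\sigma$, together with a system of orthonormal coordinates of $V$, as functionals $\ell_j$. Their norms $s_j$ satisfy $s_j\le1$ and $\sum_js_j^2\le2d$. Since $t^2\ge2$, each nonzero $\ell_j$ satisfies
$$
{\mathbb P}(|\ell_j(z)|>\rho t)\le e^{-t^2/(2s_j^2)}\le s_j^2e^{-t^2/2}=\frac{s_j^2h}{8d}.
$$
Let $Q_\sigma=\{x\in V:|\ell_j(x)|\le\rho t\text{ for all }j\}$. By \v Sid\'ak's inequality and the bound $1-a\ge e^{-2a}$ on $[0,1/2]$, we have ${\mathbb P}(z\in Q_\sigma)\ge e^{-h/2}$. Since $Q_\sigma$ is symmetric, translating the Gaussian density gives
$$
{\mathbb P}(z-e_\sigma\in Q_\sigma)
=e^{-\|e_\sigma\|^2/(2\rho^2)}\,
{\mathbb E}\big[{\mathbf 1}_{Q_\sigma}(z)\cosh(\langle z,e_\sigma\rangle/\rho^2)\big]
\ge e^{-h}.
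$$
Sum over $\sigma$, and choose $z$ for which at least $e^{-h}|\Sigma|$ of these events occur. On each such event, both terms to be estimated are at most $\sqrt d\,\rho t$.
\end{proof}

We also need many uniformly bounded polynomials with coefficients $\pm1$. Spencer's theorem \cite{Spencer} states that for every $n\times n$ matrix $A$ with entries in $[-1,1]$ there is $\sigma\in\{-1,1\}^n$ with $\|A\sigma\|_{\ell^\infty}\lesssim\sqrt n$.

\begin{lemma}\label{lem:signs}
For every integer $k\ge1$ there is a set $\Sigma_0\subset\{-1,1\}^{2k}$ with $|\Sigma_0|\ge2^{k/2}$, whose members agree in their last $k$ coordinates and satisfy
$$
\Big\|\sum_{n=1}^{2k}\sigma_n\cos nt\Big\|_\infty\lesssim\sqrt k.
$$
\end{lemma}

\begin{proof}
By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree at most $2k$ is at most twice its maximum on $16k$ equally spaced points. Apply Spencer's theorem after adding zero columns. It follows that every $S\subset\{1,\dots,2k\}$ admits signs with $\|\sum_{n\in S}\pm\cos nt\|_\infty\le C\sqrt k$, where $C$ is absolute.

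Let $\Omega$ be the set of $\sigma\in\{-1,1\}^k$ with $\|\sum_{n\le k}\sigma_n\cos nt\|_\infty\le2C\sqrt k$. Given $S\subset\{1,\dots,k\}$, choose signs as above separately on $S$ and on its complement. The combined vector lies in $\Omega$, and so does the vector obtained by reversing its signs on $S$. Every $S$ is therefore the set of disagreement of two members of $\Omega$, whence $|\Omega|^2\ge2^k$. Append to each member of $\Omega$ one fixed admissible choice of signs on $\{k+1,\dots,2k\}$.
\end{proof}

We now begin the construction. For the rest of this section, assume that
\begin{equation}\label{eq:param}
0<\eta\le\tfrac1{10},\qquad0<\alpha\le\eta^4,\qquad\beta=\eta\alpha,\qquad1\le k\le\eta^2N.
\end{equation}
Regard each $\sigma\in\Sigma_0$ as an element of $Y_0$ by setting $\sigma_0=0$, and $\sigma_n=1$ for $n>2k$, including $n=\infty$. Define the weights
$$
w_n=\alpha k^{-1/2}\quad(1\le n\le2k),\qquad
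w_\infty=\beta k^{3/2},\qquad
w_n=\omega_nw_\infty\quad(2k<n\le M).
$$
They satisfy the hypothesis of Lemma \ref{lem:mult}(b) whenever $2k\le K\le N$. Put
$$
b(t)=\frac1k\sum_{|n|\le k}\Big(1-\frac{|n|}k\Big)^2e^{int},
\qquad u_*=1+\alpha\sqrt k\,b.
$$
We shall see that $u_*\ge1$. The two moduli of the sampled function $u+iv$ are encoded by
$$
\Phi(u,v)=\left(F\Big(\frac{u^2+v^2}{2u_*}\Big),\ \frac{(Fu)^2+(Fv)^2}{2w}\right)\in Y\times Y_0.
$$

The imaginary parts in the next lemma have a common corner at $0$. The corner supplies a summable Fourier tail that vanishes nowhere, which will make the linearization of $\Phi$ invertible. The peak of $u_*$ is there to dominate the corner.

\begin{lemma}[Approximate partners]\label{lem:approx}
Under \eqref{eq:param}, there are $v_\sigma\in X$, $\sigma\in\Sigma_0$, with the following properties.
\begin{enumerate}
\item[(a)] For $0\le i\le3$ we have the pointwise bounds
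$$
u_*\ge1,\qquad|(1/u_*)^{(i)}|\lesssim k^i/u_*,\qquad|v_\sigma^{(i)}|\lesssim\eta k^iu_*.
$$
\item[(b)] $(Fv_\sigma)_0=O(\beta)$, and $(Fv_\sigma)_n=(\sigma_n+O(\eta))w_n$ for $1\le n\le2k$. For $n>2k$, including $n=\infty$, we have $(Fv_\sigma)_n=w_n$.
\item[(c)] $\|\Phi(u_*,v_\sigma)-\Phi(u_*,v_{\sigma'})\|_{2k}\lesssim\eta^3\beta$ for all $\sigma,\sigma'\in\Sigma_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Poisson summation gives $b(t)=\sum_j\Theta(k(t+2\pi j))$, where
$$
\Theta(x)=\int_{-1}^1(1-|\xi|)^2e^{ix\xi}\,d\xi=\frac{4(x-\sin x)}{x^3}\asymp\frac1{1+x^2}.
$$
The first three derivatives of $\Theta$ are $O(\Theta)$. Hence $b>0$ and $|b^{(i)}|\lesssim k^ib$, which proves the assertions about $u_*$.

Fix an even smooth function $\chi:{\mathbb R}\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Let
$$
\Psi(x)=\int_{\mathbb R}\chi(\xi)\xi^{-2}e^{ix\xi}\,d\xi,
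\qquad s(t)=\sum_{j\in\Z}\Psi(k(t+2\pi j)).
$$
The function $\Psi$ is even and continuous, and tends to zero at infinity. On $(0,\infty)$ its second derivative is the Schwartz function $\int(1-\chi(\xi))e^{ix\xi}\,d\xi$. Therefore $\Psi$ is smooth on $[0,\infty)$ and decreases rapidly there with all its derivatives. It follows that $s\in X$ and $|s^{(i)}|\lesssim k^ib$ for $0\le i\le3$.

We have $c_0(s)=0$ and $c_n(s)=k\chi(n/k)n^{-2}$ for $n\ne0$. By \eqref{eq:parts}, $(Fs)_\infty=k$. Summing over residue classes gives
\begin{equation}\label{eq:tail}
(Fs)_n=
\begin{cases}
O(k/N^2),&0\le n\le k,\\
O(1/k),&k<n\le2k,\\
k\omega_n,&2k<n\le M.
\end{cases}
\end{equation}
Define
$$
P_\sigma(t)=2k^{-1/2}\sum_{n=1}^{2k}\sigma_n\cos nt,
\qquad v_\sigma=\alpha P_\sigma+\beta\sqrt k\,s.
$$
Lemma \ref{lem:signs} and Bernstein's inequality give $|P_\sigma^{(i)}|\lesssim k^i$. Thus $|v_\sigma^{(i)}|\lesssim k^i(\alpha+\beta\sqrt k\,b)$, which completes (a). Since $\|\sqrt k\,b\|_2\lesssim1$, we also get $\|v_\sigma\|_{H_{2k}}\lesssim\alpha$. Part (b) follows from \eqref{eq:tail}.

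For (c), write
$$
\frac{v_\sigma^2-v_{\sigma'}^2}{u_*}=\alpha\,\frac{P_\sigma-P_{\sigma'}}{u_*}\,(v_\sigma+v_{\sigma'}).
$$
This function has $H_{2k}$ norm $O(\alpha^2)=O(\eta^3\beta)$, so Lemma \ref{lem:sample} bounds the difference of the first components. The second components differ only for $1\le n\le k$, where their difference is $(\sigma_n-\sigma_n')\beta\sqrt k\,(Fs)_n$. By \eqref{eq:tail}, this vector has norm $O(\beta k^2/N^2)=O(\eta^4\beta)$.
\end{proof}

\begin{lemma}[Exact partners]\label{lem:exact}
Assume \eqref{eq:param}, with $\eta$ below a sufficiently small absolute constant. Then there are a set $\Sigma_\infty\subset\Sigma_0$ with $|\Sigma_\infty|\ge e^{-k/50}|\Sigma_0|$ and even signals $g_\sigma$ on $\Z_N$, $\sigma\in\Sigma_\infty$, that all belong to one Pauli class. Their normalized coefficients $\gamma_\sigma=N^{-1/2}\widehat g_\sigma$ satisfy
\begin{equation}\label{eq:coeff}
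\gamma_\sigma(0)=1+O(\alpha),\qquad
\gamma_\sigma(n)=\Big(\big(1-\tfrac nk\big)_+^2+i\sigma_n+O(\eta)\Big)w_n\quad(1\le n\le M).
\end{equation}
\end{lemma}

\begin{proof}
For $l\ge0$, put
$$
K_l=\min(2^{l+1}k,N),\qquad
\delta_l=\eta^2\beta\,7^{-l},\qquad
\tau_l=(3/2)^l\delta_l,\qquad
h_l=\frac k{100(l+1)^2}.
$$
We construct decreasing sets $\Sigma_l$ with $|\Sigma_{l+1}|\ge e^{-h_l}|\Sigma_l|$, and targets $z_l\in Y\times Y_0$. For each $\sigma\in\Sigma_l$ we also construct corrections $p_j,q_j\in X$, $j<l$. The corrections depend on $\sigma$, but the targets do not. Writing
$$
u=u_*+\sum_{j<l}p_j,\qquad v=v_\sigma+\sum_{j<l}q_j,
$$
we require that
\begin{equation}\label{eq:ind1}
\|\Phi(u,v)-z_l\|_{K_l}\le\delta_l
\end{equation}
and that, for $j<l$ and $g\in\{p_j,q_j\}$,
\begin{equation}\label{eq:ind2}
\|g\|_{W_{K_j}}\le\beta4^{-j},\qquad\|Fg/w\|_{*,K_j}\le\eta(2/3)^j.
\end{equation}
For $l=0$, let $z_0$ be any one of the vectors $\Phi(u_*,v_\sigma)$. Lemma \ref{lem:approx}(c) gives \eqref{eq:ind1} when $\eta$ is small. Suppose now that stage $l$ has been reached, and write $K=K_l$.

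\medskip\noindent\emph{Step 1: linearization.}
Fix $\sigma\in\Sigma_l$, and set
$$
a=\frac{u-u_*}{u_*},\qquad m=\frac v{u_*},\qquad A=\frac{Fu}w,\qquad B=\frac{Fv}w.
$$
Lemma \ref{lem:approx}(a) gives $\|v_\sigma/u_*\|_{W_k}\lesssim\eta$ and $\|1/u_*\|_{W_{K_j}}\lesssim1$. By \eqref{eq:algebra} and \eqref{eq:ind2},
$$
\|a\|_\infty+\|m\|_\infty\lesssim\eta,
\qquad
[a]_K+[m]_K\lesssim\frac{\eta k}K+\sum_{j<l}\frac{K_j}K\beta4^{-j}\lesssim\frac{\eta k}K.
$$
Let $\widetilde a,\widetilde m$ be given by Lemma \ref{lem:smooth}. Then
\begin{equation}\label{eq:moll}
\|a-\widetilde a\|_{W_K}+\|m-\widetilde m\|_{W_K}\lesssim\eta2^{-l}.
\end{equation}
Indeed, $k/K=2^{-l-1}$ if $K<N$, and the left side vanishes if $K=N$. The definition of $u_*$, Lemma \ref{lem:approx}(b) and \eqref{eq:ind2} also give
$$
\|A\|_{*,K}\lesssim1,\qquad\|B-\sigma\|_{*,K}\lesssim\eta.
$$

For $(y,y')\in Y\times Y_0$, write $p=E_Ky$ and $q=E_Ky'$. Expanding the squares, we obtain
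\begin{equation}\label{eq:expand}
\Phi(u+p,v+q)=\Phi(u,v)+L_\sigma(y,y')+R,
\end{equation}
where
\begin{align*}
L_\sigma(y,y')&=\big(y+F(\widetilde ap+\widetilde mq),\ Ay+By'\big),\\
R&=\left(F\Big((a-\widetilde a)p+(m-\widetilde m)q+\frac{p^2+q^2}{2u_*}\Big),\ \frac{y^2+y'^2}{2w}\right).
\end{align*}
By Lemmas \ref{lem:sample}, \ref{lem:smooth} and \ref{lem:mult}(a), the linear operator $L_\sigma$ on $(Y\times Y_0,\|\cdot\|_K)$ differs by $O(\eta)$ in norm from
$$
(y,y')\mapsto(y,Ay+\sigma y').
$$
The latter has the inverse $(x,x')\mapsto(x,\sigma(x'-Ax))$, of norm $O(1)$. For small $\eta$, it follows that $L_\sigma$ is invertible and $\|L_\sigma^{-1}\|\lesssim1$.

\medskip\noindent\emph{Step 2: choice of the next target.}
Let $V\subset Y\times Y_0$ be the subspace on which the coordinates $\lambda_n$, $2K<n\le M$, vanish in both components. Its dimension is at most $d=8K$. Decompose the error orthogonally as
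$$
\Phi(u,v)-z_l=e_\sigma+e_\sigma^\perp,\qquad e_\sigma\in V,\quad e_\sigma^\perp\in V^\perp.
$$
Both terms have norm at most $\delta_l$. The entries of $e_\sigma^\perp$ vanish for $n\le2K$ and for $n=\infty$. If $e_\sigma^\perp\ne0$, then $2K<M$, and so $K_{l+1}=2K$. In every case the definition of the norm gives
\begin{equation}\label{eq:high}
\|e_\sigma^\perp\|_{K_{l+1}}\le\delta_l/8.
\end{equation}

For $x\in V$, put $(y,y')=L_\sigma^{-1}x$ and form the list
$$
(\lambda_n(y))_n,\qquad(\lambda_n(y'))_n,\qquad S_KE_Ky,\qquad S_KE_Ky'.
$$
By Step 1 and Lemmas \ref{lem:sample} and \ref{lem:sup}, this defines a linear map $V\to\ell^2$ of norm $O(1)$. Divide it by an absolute constant to obtain $T_\sigma$, and apply Lemma \ref{lem:target} with $h=h_l$ and $\delta=\delta_l$. We obtain $z\in V$ and a set $\Sigma_{l+1}\subset\Sigma_l$ of the required size. Since $d/h_l\le1600\cdot2^l(l+1)^2$ and $\sqrt2<3/2$, the bound in that lemma is $O(\tau_l)$.

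Set $z_{l+1}=z_l+z$. For $\sigma\in\Sigma_{l+1}$, define
$$
(y,y')=L_\sigma^{-1}(z-e_\sigma),\qquad p_l=E_Ky,\qquad q_l=E_Ky'.
$$
The choice of $z$ and Lemma \ref{lem:sup} give
\begin{equation}\label{eq:size}
\|y\|_K+\sqrt K\max_n|\lambda_n(y)|+\|p_l\|_{W_K}\lesssim\tau_l=\eta^2\beta(3/14)^l.
\end{equation}
Since $2^{3/2}\cdot3/14<2/3$, Lemma \ref{lem:mult}(b) then yields
\begin{equation}\label{eq:relative}
\|y/w\|_{*,K}\lesssim2^{3l/2}\tau_l/\beta\le\eta^2(2/3)^l.
\end{equation}
The same estimates hold for $y'$ and $q_l$. For small $\eta$, they imply \eqref{eq:ind2} with $j=l$.

\medskip\noindent\emph{Step 3: the new error.}
Estimate the first component of $R$ by Lemma \ref{lem:sample}, \eqref{eq:algebra}, \eqref{eq:moll} and \eqref{eq:size}. Estimate the second by Lemma \ref{lem:mult}(a), \eqref{eq:size} and \eqref{eq:relative}. This gives
$$
\|R\|_K\lesssim\eta2^{-l}\tau_l+\tau_l^2+\eta^2(2/3)^l\tau_l\lesssim\eta\delta_l.
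$$
By Lemma \ref{lem:mult}(c), $\|R\|_{K_{l+1}}\le\delta_l/56$ when $\eta$ is small. From \eqref{eq:expand},
$$
\Phi(u+p_l,v+q_l)-z_{l+1}=e_\sigma^\perp+R.
$$
Since $1/8+1/56=1/7$, estimate \eqref{eq:high} now proves \eqref{eq:ind1} at stage $l+1$. None of the smallness conditions on $\eta$ depends on $l$, so the induction is complete.

\medskip\noindent\emph{Step 4: the limit.}
Let $\Sigma_\infty=\bigcap_l\Sigma_l$. Since $\sum_lh_l<k/50$, this set has the stated size. For $\sigma\in\Sigma_\infty$, the functions $u,v$ converge uniformly by \eqref{eq:ind2}. Let $g_\sigma(x)$ be the limit of $(u+iv)(2\pi x/N)$. Then \eqref{eq:coeff} follows from the definition of $u_*$, Lemma \ref{lem:approx}(b) and \eqref{eq:ind2}.

For all large $l$ we have $K_l=N$. By \eqref{eq:ind1}, the limits of the entries of $\Phi(u,v)$ with indices $0,\dots,M$ are therefore independent of $\sigma$. An even function on $\Z_N$ is determined by its Fourier coefficients at these indices. Hence the first component shows that $|g_\sigma|$ is independent of $\sigma$. The real and imaginary parts of $g_\sigma$ have real, even Fourier transforms. Hence the second component shows that $|\widehat g_\sigma(n)|$ is independent of $\sigma$ for every $n\ne0$. Parseval's identity gives the same conclusion at $n=0$.
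\end{proof}

\section{Main entropy theorem}

We first state the packing.

\begin{theorem}\label{thm:packing}
There is an absolute constant $c_0\in(0,1/100)$ with the following property. Let $r\ge1$, and let $k,N$ be integers with $r^2/c_0\le k\le c_0N$. Then $C_2(r)$ contains a family ${\mathcal F}$ of at least $e^{k/4}$ signals such that any two distinct $f,g\in{\mathcal F}$ satisfy
$$
|f|=|g|,\qquad|\widehat f|=|\widehat g|,\qquad\dist(f,g)\ge\frac{c_0r}{\sqrt k}.
$$
Moreover, $|\widehat f(n)|\lesssim k^2/n^2$ for $f\in{\mathcal F}$ and $0<|n|\le N/2$.
\end{theorem}

\begin{proof}
Fix a sufficiently small absolute $\eta$, take $c_0\le\eta^8$, and set
$$
\alpha=\frac{3r-2}{8\sqrt k}.
$$
Then $r/(8\sqrt k)\le\alpha\le\eta^4$, and Lemma \ref{lem:exact} applies. The signals $f_\sigma=g_\sigma/\|g_\sigma\|_{\ell^2}$ belong to one Pauli class, because all the $g_\sigma$ have the same norm.

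We have $\sum_{n=1}^Mw_n^2\lesssim\alpha^2$ and $\sum_{2k<n\le M}w_n\lesssim\eta\alpha\sqrt k$. Thus \eqref{eq:coeff} gives $\|\gamma_\sigma\|_{\ell^2}=1+O(\alpha)$ and the stated decay. It also gives $\sum_{n\ne0}|\gamma_\sigma(n)|=\theta\alpha\sqrt k$, where
$$
\theta=\frac2k\sum_{n=1}^{2k}\sqrt{1+(1-n/k)_+^4}+O(\eta).
$$
The main term lies in $[4,4.2]$, since $\sum_{n=1}^k(1-n/k)^4\le k/5$. So $3.9\le\theta\le4.3$, and
$$
FR(f_\sigma)=(1+O(\alpha))\Big(1+\frac{\theta(3r-2)}8\Big).
$$
The last factor lies between $1.4r$ and $1.7r$. Therefore $f_\sigma\in C_2(r)$.

A Hamming ball of radius $k/100$ in $\{-1,1\}^k$ has at most $e^{0.06k}$ points. Greedy selection from $\Sigma_\infty$ gives at least
$$
2^{k/2}e^{-0.02k}e^{-0.06k}\ge e^{k/4}
$$
sign vectors, any two of which differ in at least $k/100$ places. Let ${\mathcal F}$ consist of the corresponding $f_\sigma$.

Take two such vectors $\sigma,\sigma'$ and a number $\zeta$ of modulus one. Put $\Delta=\|\gamma_\sigma-\zeta\gamma_{\sigma'}\|_{\ell^2}$. The zero frequency shows that $|1-\zeta|\le\Delta+O(\alpha)$. Wherever $\sigma_n\ne\sigma_n'$, formula \eqref{eq:coeff} gives $|\gamma_\sigma(n)-\gamma_{\sigma'}(n)|\ge\alpha/\sqrt k$. Restricting to the nonzero frequencies, we find
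$$
\frac\alpha{10}\le\Delta+|1-\zeta|\,O(\alpha)\le\Delta+O(\alpha\Delta+\alpha^2).
$$
Hence $\Delta\ge\alpha/20$, and $\dist(f_\sigma,f_{\sigma'})\ge\alpha/40\ge c_0r/\sqrt k$.
\end{proof}

\begin{theorem}\label{thm:entropy}
There is an absolute constant $\epsilon_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $r\ge1$ and $r/\sqrt N\le\epsilon\le\epsilon_0$, then
$$
\sup_{f\in C_2(r)}\log N_\epsilon({\mathcal P}(f))
\asymp\sup_{f\in C_2(r)}\log N_\epsilon({\mathcal O}(f))
\asymp\frac{r^2}{\epsilon^2}.
$$
\item[(b)] If $N$ is prime, $1\le r\le\epsilon_0\sqrt N$ and $0<\epsilon\le\epsilon_0$, then
$$
\sup_{f\in C_2(r)}\log N_\epsilon({\mathcal P}(f))\asymp\min\Big(\frac{r^2}{\epsilon^2},N\Big).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds in (a) are given by Lemma \ref{lem:upper}. For the lower bounds, take
\begin{equation}\label{eq:k}
k=\Big\lfloor\frac{c_0^2r^2}{9\epsilon^2}\Big\rfloor.
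\end{equation}
Then $k\le c_0N$. If $\epsilon_0$ is small enough, we also have $k\ge r^2/c_0$ and $k\asymp r^2/\epsilon^2$. Theorem \ref{thm:packing} provides at least $e^{k/4}$ members of one Pauli class at mutual distance at least $3\epsilon$. No ball of radius $\epsilon$ contains two of them. This proves (a).

For (b), it remains to treat $\epsilon<r/\sqrt N$. The lower bound follows from (a) at scale $r/\sqrt N$. For the upper bound we use Haagerup's result \cite[Theorems 4.1 and 5.3]{Haagerup}: for prime $N$, every fiber of the map
$$
(x,y)\mapsto\big(x(j)y(j),\ \widehat x(j)\widehat y(-j)\big)_{j=1}^{N-1},
\qquad x,y\in{\mathbb C}^N,\quad x(0)=y(0)=1,
$$
has at most $\binom{2N-2}{N-1}$ points. After a translation we may assume that $f(0)\ne0$. For $g\in{\mathcal P}(f)$, the pairs $x=g/g(0)$, $y=\overline x$ all lie in one fiber. Thus ${\mathcal P}(f)$ has at most $4^N$ elements modulo phase.
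\end{proof}

The proof of (a) applies without change to the ordinary $\ell^2$ distance. Since the estimates are uniform in $N$, they also pass to the circle ${\mathbb T}$. There we define $C_2(r)$, ${\mathcal O}(f)$, ${\mathcal P}(f)$ and $\dist$ using the normalized $L^2$ norm and the Fourier coefficients indexed by $\Z$.

\begin{theorem}\label{thm:circle}
On ${\mathbb T}$, the estimates of Theorem \ref{thm:entropy}(a) hold for all $r\ge1$ and $0<\epsilon\le\epsilon_0$.
\end{theorem}

\begin{proof}
The proof of Lemma \ref{lem:upper} applies to any summable sequence of coefficients. For the lower bound, fix $k$ as in \eqref{eq:k}. For each large $N$, choose $J=\lceil e^{k/4}\rceil$ signals $f_{N,1},\dots,f_{N,J}$ from Theorem \ref{thm:packing}, and form
$$
Q_{N,j}(t)=\sum_{-N/2<n\le N/2}\widehat f_{N,j}(n)e^{int}.
$$
The coefficients are $O(k^2/(1+n^2))$, uniformly in $N$. Along a subsequence they therefore converge in $\ell^1(\Z)$ for every $j$. The uniform limits $Q_j$ belong to $C_2(r)$, have the same coefficient moduli, and are at mutual distance at least $3\epsilon$. Finally, $|Q_{N,j}(2\pi x/N)|=\sqrt N|f_{N,j}(x)|$ does not depend on $j$. These grids become dense, so $|Q_j|$ does not depend on $j$ either.
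\end{proof}

\section{Sampling lower bounds from Pauli classes}

The sampling theorem of \cite{IHKV} estimates the energy of $f$ from the numbers $|f(x_j)|^2$. We now measure how far such data are from determining the signal, even when its phase orbit is known.

A \emph{$B$-bit scheme} consists of an encoder and a decoder, which may share random choices. The encoder sees $f$ and produces a string of $B$ bits. The decoder sees this string and the exact values of $|f|$ and $|\widehat f|$ everywhere, and outputs a signal $f^\sharp$. The scheme has \emph{accuracy $\epsilon$} on $C_2(r)$ if, for each $f\in C_2(r)$, we have $\dist(f,f^\sharp)\le\epsilon$ with probability at least $1/2$.

\begin{theorem}\label{thm:bits}
Let $r\ge1$ and $r/\sqrt N\le\epsilon\le\epsilon_0$. Every $B$-bit scheme of accuracy $\epsilon$ on $C_2(r)$ has $B\gtrsim r^2/\epsilon^2$. Conversely, $O(r^2/\epsilon^2)$ bits suffice for a deterministic scheme whose decoder makes no use of $|f|$.
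\end{theorem}

\begin{proof}
Let ${\mathcal F}$ be the family from Theorem \ref{thm:packing}, with $k$ as in \eqref{eq:k}. Fix the shared random choices. The two moduli are constant on ${\mathcal F}$, so the decoder has at most $2^B$ possible outputs on this family. Each output is within $\epsilon$ of at most one member. Averaging over the random choices gives $2^B\ge|{\mathcal F}|/2\ge e^{k/4}/2$. Since $k\ge100$, the lower bound follows.

For the converse, fix for each phase orbit a net given by Lemma \ref{lem:upper}. The encoder sends the index of a net point within $\epsilon$ of $f$. The decoder knows $|\widehat f|$, and hence knows which net was used.
\end{proof}

In particular, in the same range of parameters, suppose that the two moduli are supplemented by $m$ complex samples $f(x_j)$, each recorded with $L$ bits. Recovery to accuracy $\epsilon$ on $C_2(r)$ then requires $mL\gtrsim r^2/\epsilon^2$, even if the sample points are chosen adaptively.

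\section{Conclusion and future work}

For $r\ge1$ and $r/\sqrt N\le\epsilon\le\epsilon_0$, phase-orbit packings in $C_2(r)$ have entropy at most of order $r^2/\epsilon^2$. This order is attained by signals whose energy samples agree exactly. Our argument leaves the following questions open.

\begin{enumerate}
\item \textbf{Large separation.} Our signals are close in norm to a constant signal, and $\epsilon_0$ is small. For large $r$ and arbitrary $N\ge r^2$, can a Pauli class in $C_2(r)$ contain $\exp(cr^2)$ nearly orthogonal signals?

\item \textbf{The top layers.} Theorem \ref{thm:entropy} requires $r\le\epsilon_0\sqrt N$. An extreme case outside this range is the Pauli class in which both moduli are constant. What is its entropy at a fixed scale?

\item \textbf{One signal at all scales.} The extremal function in Theorem \ref{thm:circle} depends on $\epsilon$. Which rates of growth of $\log N_\epsilon({\mathcal P}(f))$, as $\epsilon\to0$, occur for a single function with absolutely convergent Fourier series?
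\end{enumerate}

\end{document}
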